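# Minimax Optimal Over-the-Air Federated Learning under Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air computation lowers the uplink cost of federated learning (FL) by letting clients transmit simultaneously, but one Byzantine client can overwrite any sum in which it takes part. Sifaou and Li counter this by splitting the clients into groups and taking a geometric median. Against $B$ attackers, their guarantee needs more than $2B$ time slots per round, and its asymptotic error contains the data heterogeneity, the gradient noise and the channel noise. In this paper, the over-the-air sums are used only to select a subspace, and robust aggregation is carried out inside it. The resulting scheme uses one slot plus one scalar per client in each round, and tolerates any $B<N/2$ attackers among $N$ clients. Both noise terms vanish with time. For $\mu$-strongly convex losses with heterogeneity $\delta$ and $B\le N/3$, the asymptotic root mean squared error is at most $\frac{B}{N-2B}\frac{\delta}{\mu}$. This value, including its constant, cannot be improved even with ideal individual links. We also prove finite-time lower bounds for arbitrary interactive protocols. For $\sqrt N\le B\le N/3$, they match our rate up to logarithmic factors when the model is large and well conditioned and the signal-to-noise ratio is not small.

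## I. Introduction

Federated learning (FL) lets many clients train a common model under the coordination of a central server (CS) while keeping their data local [2]. Since the CS cannot inspect the local computations, some clients may send falsified updates. A single such Byzantine client defeats plain averaging [3].

Defenses are well developed when each update reaches the CS separately. Centered clipping with momentum was introduced in [4], and bucketing [5] and nearest neighbor mixing [6] handle heterogeneous data. With $B$ attackers among $N$ clients and heterogeneity $\delta$, the best asymptotic squared errors in this line of work are of order $\frac{B}{N-2B}\delta^2$. This order is optimal when heterogeneity is bounded only in mean square. Recent analyses cover oracle complexity [7], general dissimilarity conditions [8], acceleration [9] and partial participation [10]. When the heterogeneity of *every* regular client is bounded, the dependence on $B/N$ can be quadratic. Minimum diameter averaging has squared aggregation error at most $(\frac{4B}{N-B})^2\delta^2$ on exact gradients, at the price of a combinatorial search [11]. Huber aggregation has a similar dependence under sub-exponential assumptions, with dimension-dependent factors [12].

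In over-the-air FL (OTA-FL), the CS observes only noisy sums of updates [13], and the above rules do not apply directly. Existing defenses use power control [14] or a clean dataset at the CS [15]. The work closest to ours is the ROTAF scheme of Sifaou and Li [1], which needs neither a bound on the attackers' power nor trusted data. It assigns a time slot to each of $G$ groups and takes the geometric median of the group updates. It requires $B<G/2$, so its cost per round grows linearly with $B$.

In this work, we remove the need for a majority of uncorrupted slots. The CS never averages the group updates or votes among them. It keeps only their linear span. A corrupted slot may add a useless direction to this span, but it cannot remove a useful one. Each client then reports its coordinates in the span, which costs one scalar per slot, and the CS aggregates these short reports robustly. We call the scheme SOTAF, for subspace OTA-FL.

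Our contributions are the following.

1) We show that $p+N$ channel uses per round, where $p$ is the model dimension, suffice against any $B<N/2$ attackers. The guarantee of [1] needs more than $2Bp$.

2) Under the assumptions of [1], we remove the gradient noise and the channel noise from the asymptotic error. For $B\le N/3$, the error that remains is exactly the minimax value.

3) We prove lower bounds for all protocols with comparable resources. In the regime of Corollary 3, $\tilde\Theta(N/B)$ rounds are necessary and sufficient to come within a constant factor of the minimax value, whereas orthogonal access needs $\tilde\Omega(N^2/B^2)$ rounds.

Section II describes the model. Section III presents the scheme and its convergence, and Section IV gives the lower bounds. Section V compares the guarantees and Section VI concludes. The theorems are proved in the Appendix.

## II. System Model

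There are $N$ clients, of which a fixed unknown set $\mathcal B$ is Byzantine. The CS knows an integer $B$ with $|\mathcal B|\le B$ and $1\le B<N/2$. Let $\mathcal R$ be the set of regular clients and $R=|\mathcal R|$. The goal is to approach the minimizer $\mathbf w^*\in\mathbb R^p$ of
$$
f(\mathbf w)=\frac1R\sum_{n\in\mathcal R}f_n(\mathbf w),\qquad f_n(\mathbf w)=\mathbb E_{\boldsymbol\xi\sim\mathcal D_n}f_n(\mathbf w,\boldsymbol\xi). \tag{1}
$$
The average is over the regular clients, as in [5]–[10] and in the non-i.i.d. proof of [1].

### A. Analog over-the-air FL

We use the channel of [1], [13]. The downlink is perfect, and a client whose fading magnitude exceeds $h_{\min}$ inverts its channel so that its effective gain is $h_{\min}$. As in the proofs of [1], scheduled clients are taken to be above this threshold. A channel use assigned to a set $\mathcal G$ of clients then yields
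$$
y=h_{\min}\sum_{n\in\mathcal G}x_n+z,\qquad z\sim\mathcal N(0,\sigma^2),\quad\sigma>0, \tag{2}
$$
with independent noise across uses. Sending $x_n$ is charged energy $x_n^2$. A *slot* consists of $p$ channel uses. The CS may also assign shorter intervals, and we count every channel use.

Resources are measured in *rounds*. In $T$ rounds, a regular client may compute $T$ stochastic gradients and spend expected energy $TP$.

### B. Byzantine attacks

The Byzantine clients may collude. They know all data, the whole past, and the current signals of the regular clients, but not future random draws. In the channel uses assigned to them they may send anything, with unlimited power. As in [1], they do not transmit in other channel uses, since an unlimited jammer could erase all communication.

## III. Byzantine Resilient OTA-FL by Subspace Aggregation

### A. Algorithm development

Let $\delta,\kappa,K$ and the set $\mathcal W$ be as in Assumption 1 below, and define
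$$
\lambda=\frac{B}{N-2B},\qquad m=\Big\lfloor\frac N{2B}\Big\rfloor,\qquad \rho=\frac{\sqrt{P/2}}{K},
$$
$$
\nu=\frac{p\sigma^2}{Ph_{\min}^2},\qquad V=\delta^2+\kappa^2+\nu K^2 .
$$
We use two known aggregation rules. The first is the smoothed geometric median [16],
$$
\operatorname{geomed}_\epsilon(\mathbf r_1,\dots,\mathbf r_N)\in\arg\min_{\mathbf v}\sum_{n=1}^N\|\mathbf v-\mathbf r_n\|_\epsilon,
$$
where $\|\mathbf x\|_\epsilon=\frac{\|\mathbf x\|^2}{2\epsilon}+\frac\epsilon2$ if $\|\mathbf x\|\le\epsilon$ and $\|\mathbf x\|_\epsilon=\|\mathbf x\|$ otherwise. It is the Huber estimator of [9], [12] and a fixed point of centered clipping [4]. In [1], $\epsilon$ is a small numerical safeguard. Here it is matched to the heterogeneity.

The second is the *majority ball rule* of Nemirovski and Yudin (see [17]). It returns an input $\mathbf r_i$ for which the smallest ball centered at $\mathbf r_i$ containing more than $N/2$ inputs has minimal radius.

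Training proceeds in stages, and stage $t$ lasts $S_t$ rounds.

**Algorithm 1 (SOTAF).** Start from $\mathbf w_0\in\mathcal W$. For $t=0,1,\dots$, put $S=S_t$ and $d=\min(S,p)$, and do the following.

1. The CS broadcasts $\mathbf w_t$. Client $n$ computes the average $\mathbf g_n$ of $S$ fresh stochastic gradients at $\mathbf w_t$.
2. For $j=1,\dots,S$, the CS independently draws a uniformly random group $\mathcal G_j$ of $m$ clients. Its members send $\rho\mathbf g_n$ simultaneously in one slot. The CS divides the received vector by $m\rho h_{\min}$ to obtain $\mathbf u_j$.
3. The CS broadcasts a matrix $\mathbf Q\in\mathbb R^{p\times d}$ with orthonormal columns whose range contains $\mathbf u_1,\dots,\mathbf u_S$.
4. Each client $n$ sends $\sqrt S\rho\,\mathbf Q^{\mathsf T}\mathbf g_n$ alone, in $d$ channel uses. The CS divides by $\sqrt S\rho h_{\min}$ to obtain the report $\mathbf r_n\in\mathbb R^d$.
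5. If $\lambda\le3$, the CS computes $\mathbf v=\operatorname{geomed}_\epsilon(\mathbf r_1,\dots,\mathbf r_N)$ with
$$\epsilon=(1+\lambda)\Big(\delta+\sqrt{3V/(\lambda S)}\Big).$$
If $\lambda>3$, it obtains $\mathbf v$ from the majority ball rule.
6. The CS sets $\mathbf w_{t+1}=\Pi_{\mathcal W}(\mathbf w_t-\eta\mathbf Q\mathbf v)$, where $\Pi_{\mathcal W}$ is the Euclidean projection.

A stage takes $Sp+Nd\le S(p+N)$ uplink channel uses. Since $\mathbb E\|\mathbf g_n\|^2\le K^2$, each of steps 2 and 4 costs a regular client expected energy at most $SP/2$. The downlink carries at most $S+1$ vectors of length $p$.

Subspaces have been used in related ways. PowerSGD orthogonalizes an aggregate and then collects projections onto it, in order to compress gradients [18]. Robust estimators that see all the inputs use dimension reduction to save computation [19], [20]. In Algorithm 1, the span serves to make corrupted over-the-air sums harmless without detecting them.

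### B. Convergence Analysis

**Assumption 1.** There is a known closed convex set $\mathcal W$ containing $\mathbf w^*$ such that the following hold.

- (i) $f$ is $\mu$-strongly convex on $\mathbb R^p$.
- (ii) The gradient $f'$ is $L$-Lipschitz on $\mathbb R^p$.
- (iii) $\|f_n'(\mathbf w)-f'(\mathbf w)\|\le\delta$ for all $n\in\mathcal R$ and $\mathbf w\in\mathcal W$.
- (iv) The stochastic gradients use independent samples, are unbiased, and satisfy $\mathbb E\|f_n'(\mathbf w,\boldsymbol\xi)-f_n'(\mathbf w)\|^2\le\kappa^2$ for all $n\in\mathcal R$ and $\mathbf w\in\mathcal W$.
- (v) $\mathbb E\|f_n'(\mathbf w,\boldsymbol\xi)\|^2\le K^2$ for all $n\in\mathcal R$ and $\mathbf w\in\mathcal W$, where $K>0$.

These are the conditions of [1], which takes $\mathcal W=\mathbb R^p$. We allow a smaller set because (i) and (v) cannot both hold on all of $\mathbb R^p$. On a bounded $\mathcal W$, items (ii)–(iv) imply (v) for a suitable $K$.

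**Theorem 1.** *Let Assumption 1 hold, let $B<N/2$ and $0<\eta\le1/L$, and let $S_0\ge\max\{4,\,2\log_2\frac{K^2}{\lambda V}\}$ be an integer. Put $\Lambda=\min(\lambda,3)$ and $e_t=(\mathbb E\|\mathbf w_t-\mathbf w^*\|^2)^{1/2}$. The following hold under every attack.*

*(a) If $S_t=S_0$ for all $t$, then*
$$
e_t\le(1-\eta\mu)^te_0+\frac{\Lambda\delta}{\mu}+\frac{15}{\mu}\sqrt{\frac{\lambda V}{S_0}}.
$$

*(b) If $S_t=\lceil S_0(1-\eta\mu/2)^{-2t}\rceil$, then for $t\ge1$, after $T=S_0+\dots+S_{t-1}$ rounds,*
$$
e_t\le\frac{\Lambda\delta}{\mu}+\frac{34}{\mu}\sqrt{\frac{\lambda V}{\eta\mu T}}+\frac{5S_0}{4\eta\mu T}\,e_0 .
$$
*In particular, $\limsup_{t\to\infty}\mathbb E\|\mathbf w_t-\mathbf w^*\|^2\le\Lambda^2\delta^2/\mu^2$.*

Part (a) has the same form as the main theorem of [1]: linear convergence to a neighborhood of $\mathbf w^*$. Part (b) shrinks the neighborhood until only the heterogeneity is left. When $\delta=0$, the iterates converge to $\mathbf w^*$ itself for every $B<N/2$. The bounds depend on $N$ and $B$ only through their ratio.

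When $N\le p$, the cost is at most two slots per round. If $N>p$, or if only whole slots can be assigned, one may take $S_0\ge N$ and give each report a full slot. A stage then takes $S+N\le2S$ slots. Thus the asymptotic guarantee also holds with two whole slots per round, for every $p$.

## IV. Limits of Byzantine Resilience

### A. Admissible protocols

A *$T$-round protocol* uses the channel (2) at most $2pT$ times and respects the gradient and energy budgets of Section II on every instance and under every attack. The CS may schedule each channel use adaptively and broadcast without restriction. The clients may use arbitrary nonlinear randomized encoders. The protocol is *orthogonal* if it schedules at most one client in each channel use.

Take $K=3(\delta+\kappa)$, and let $\mathcal W$ be the ball of radius $(\delta+\kappa)/\mu$ about the origin. The *risk* $\mathcal E$ of a protocol with output $\hat{\mathbf w}$ is the supremum of $\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2$ over all sets $\mathcal B$ with $|\mathcal B|\le B$, all losses satisfying Assumption 1, and all attacks.

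### B. Lower bounds

**Theorem 2.** *Let $m_0=\frac NB\ln(2NpT)$ and $\Gamma=\ln(1+N^3TPh_{\min}^2/\sigma^2)$. Every $T$-round protocol satisfies*
$$
\mu^2\mathcal E\ge\min(\lambda,1)^2\delta^2, \tag{3}
$$
$$
\mu^2\mathcal E\ge\frac{B\kappa^2}{16NT}, \tag{4}
$$
$$
\mu^2\mathcal E\ge\frac{\delta^2}{8}\Big(\frac1{4Tm_0\Gamma+40}-\frac6N\Big). \tag{5}
$$
*Bounds (3) and (4) hold even with unlimited noiseless individual links. For orthogonal protocols, (5) holds with $m_0$ replaced by $1$.*

Bounds (3) and (4) adapt the standard indistinguishability arguments of [5], [6] and [21]. Bound (5) is specific to the shared channel. Its proof shows that the attackers can erase every sum over more than $m_0$ clients without revealing who they are, and then follows the Fisher information method of Barnes and Özgür [22]. Algorithm 1 uses groups of this critical size, up to the logarithm.

For $B\le N/3$ we have $\lambda\le1$. Theorem 1(b) and (3) therefore show that the minimax asymptotic mean squared error is exactly
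$$
\Big(\frac{B}{N-2B}\Big)^2\frac{\delta^2}{\mu^2}.
$$
For $N/3<B<N/2$, they place it between $\delta^2/\mu^2$ and $9\delta^2/\mu^2$. The finite-time bounds also match in the following regime, where tildes hide logarithmic factors in $N$, $p$, $T$ and $Ph_{\min}^2/\sigma^2$.

**Corollary 3.** *Suppose that $\sqrt N\le B\le N/3$, $N\le p$, $\nu\le1$ and $L/\mu=O(1)$. There is a constant $C$ such that, for $T\ge C\ln^2N$, the smallest risk of a $T$-round protocol is*
$$
\tilde\Theta\Big(\frac{B^2}{N^2}\frac{\delta^2}{\mu^2}+\frac BN\,\frac{\delta^2+\kappa^2}{\mu^2T}\Big),
$$
*and SOTAF attains it. Every orthogonal protocol has risk $\tilde\Omega(\delta^2/(\mu^2T))$.*

*Proof.* Here $B/N\le\lambda\le3B/N$, $V\le19(\delta^2+\kappa^2)$ and $K^2/(\lambda V)\le18N$. Apply Theorem 1(a) with $\mathbf w_0=\mathbf 0$, $\eta=1/L$, $t=\lceil\frac L\mu\ln(NT)\rceil$ and $S_0=\lfloor T/t\rfloor$, which is admissible for large $C$. The first term of that bound is at most $(\delta+\kappa)/(\mu NT)$, and the upper bound follows.

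By (3) and $B^2\ge N$, we have $\mu^2\mathcal E\ge\delta^2/N$. Hence (5) gives $14\mu^2\mathcal E\ge\delta^2/(4Tm_0\Gamma+40)$. Together with (3) and (4), this proves the lower bound. Replacing $m_0$ by $1$ gives the last claim. ∎

For $\kappa=O(\delta)$, an error within a constant factor of the asymptotic one thus takes $\tilde\Theta(N/B)$ rounds over the air and $\tilde\Omega(N^2/B^2)$ rounds with orthogonal access.

## V. Comparison of the Guarantees

Table I compares proved bounds; we report no experiments. In the first row, $\alpha=B/G$ and $C_\alpha=\frac{2-2\alpha}{1-2\alpha}\ge2$. The resampling variant in [1] can lower that bound by at most a factor $G/B$, and it tolerates fewer attackers. The second row needs only the mean-square form of item (iii).

**Table I.** Uplink cost and asymptotic error.

| Scheme | Channel uses per round | Attackers | Bound on $\limsup\mu^2\mathbb E\Vert\mathbf w_t-\mathbf w^*\Vert^2$ |
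|---|---|---|---|
| ROTAF [1] | $Gp$ | $B<G/2$ | $2C_\alpha^2(\delta^2+\kappa^2+\nu K^2G/N)$ |
| Robust momentum methods [6], [8] | $Np$, noiseless | $B<N/2$ | $O(\lambda\delta^2)$ with an order-optimal rule |
| SOTAF | $p+N$ | $B<N/2$ | $\min(\lambda,3)^2\delta^2$ |
| Lower bound (3) | unlimited | $B<N/2$ | $\min(\lambda,1)^2\delta^2$ |

For example, let $N=100$, $G=20$ and $B=5$. ROTAF takes $20p$ channel uses per round, and its bound is $18(\delta^2+\kappa^2+\nu K^2/5)$. SOTAF takes $p+100$ channel uses, and its bound is $\delta^2/324$.

These gains have costs. SOTAF updates the model once per stage and needs upper bounds on $\delta$, $\kappa$ and $K$. Its reports concentrate energy in few channel uses and disclose a projection of each local gradient.

## VI. Conclusion

Using over-the-air sums only to select a subspace makes the uplink cost per round independent of the number of attackers. It also attains the exact minimax asymptotic error for $B\le N/3$, and the optimal rate up to logarithms in the regime of Corollary 3. We have not determined the exact constant for $B>N/3$, the optimal transient for $B<\sqrt N$, or the optimal dependence of the transient on $L/\mu$ and on large $\nu$.

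## Appendix

### A. Proof of Theorem 1

We begin with a deterministic bound for the smoothed geometric median. A bound for this estimator in terms of the variance of the regular inputs is given in [9]. The bound below is in terms of their radius, and its leading constant is sharp for $\lambda\le1$. We write $x_+=\max(x,0)$.

**Lemma 4.** *Let $\boldsymbol\theta,\mathbf r_1,\dots,\mathbf r_N\in\mathbb R^d$, $\Delta>0$ and $\epsilon=(1+\lambda)\Delta$. Put $\mathbf q_n=\mathbf r_n-\boldsymbol\theta$, $\omega_n=(\|\mathbf q_n\|-\Delta)_+$ and*
$$
X=\Big\|\frac1R\sum_{n\in\mathcal R}\mathbf q_n\Big\|+\frac1R\sum_{n\in\mathcal R}\omega_n .
$$
*Then $\mathbf v=\operatorname{geomed}_\epsilon(\mathbf r_1,\dots,\mathbf r_N)$ satisfies*
$$\|\mathbf v-\boldsymbol\theta\|\le\lambda\Delta+\max(2,1+\lambda)X.$$

*Proof.* Write $\mathbf v-\boldsymbol\theta=D\mathbf e$ with $D\ge0$ and $\|\mathbf e\|=1$. We may assume $D>\lambda\Delta$, so that $c=\epsilon/(D+\Delta)<1$. Let $\psi(\mathbf x)=\mathbf x\min(1,\epsilon/\|\mathbf x\|)$, with $\psi(\mathbf 0)=\mathbf 0$, and set
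$$
\beta_n=\langle\mathbf e,\mathbf q_n\rangle,\qquad \ell_n=\langle\mathbf e,\mathbf v-\mathbf r_n\rangle=D-\beta_n,\qquad\phi_n=\langle\mathbf e,\psi(\mathbf v-\mathbf r_n)\rangle .
$$
Optimality of $\mathbf v$ gives $\sum_{n=1}^N\psi(\mathbf v-\mathbf r_n)=\mathbf 0$. Since $\|\psi\|\le\epsilon$,
$$
\frac1R\sum_{n\in\mathcal R}\phi_n\le\frac{B}{N-B}\,\epsilon=\lambda\Delta. \tag{6}
$$

We now bound each $\phi_n$ from below. Note that $|\beta_n|\le\Delta+\omega_n$ and $\ell_n\le\|\mathbf v-\mathbf r_n\|\le D+\Delta+\omega_n$. If $\ell_n\ge0$, then
$$
\phi_n\ge\frac{\epsilon\ell_n}{D+\Delta+\omega_n}=c\ell_n-c\omega_n\frac{\ell_n}{D+\Delta+\omega_n}\ge c(\ell_n-\omega_n). \tag{7}
$$
If $\ell_n<0$, then $\phi_n\ge-\min(|\ell_n|,\epsilon)$.

*Case $D\ge\Delta$.* If $\ell_n<0$, then $\omega_n\ge D-\Delta+|\ell_n|$. Writing $D+\Delta=(D-\Delta)+2\Delta$ and using $\Delta\le\epsilon$,
$$
(D+\Delta)\min(|\ell_n|,\epsilon)\le\epsilon(D-\Delta)+2\Delta|\ell_n|\le\epsilon(\omega_n+|\ell_n|).
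$$
Thus $\phi_n\ge c(\ell_n-\omega_n)$ holds for both signs of $\ell_n$. Averaging and using (6) gives $\lambda\Delta\ge c(D-X)$, that is, $\lambda(D+\Delta)\ge(1+\lambda)(D-X)$. Hence $D\le\lambda\Delta+(1+\lambda)X$.

*Case $D<\Delta$.* By (7), and because $\phi_n\ge\ell_n$ when $\ell_n<0$,
$$
\phi_n\ge c(\ell_n-\omega_n)-(1-c)(\beta_n-D)_+ .
$$
Let $k=\frac{\Delta-D}{2\Delta}\in(0,\frac12)$. We claim that
$$(\beta_n-D)_+\le k(\beta_n+\Delta)+\omega_n.$$
For $|\beta_n|\le\Delta$, this holds because a convex function lies below its chord. For $\beta_n>\Delta$, the right side is at least $\Delta-D+\omega_n\ge\beta_n-D$. For $\beta_n<-\Delta$, it is at least $(1-k)\omega_n\ge0$.

Since $cD-(1-c)k\Delta=\frac12(\epsilon-\Delta+D)=\frac12(\lambda\Delta+D)$, the claim gives
$$
\phi_n\ge\tfrac12(\lambda\Delta+D)-\big(c+(1-c)k\big)\beta_n-\omega_n .
$$
The factor $c+(1-c)k$ lies in $[0,1]$ and does not depend on $n$. Averaging and using (6) yields $\lambda\Delta\ge\frac12(\lambda\Delta+D)-X$. Hence $D\le\lambda\Delta+2X$. ∎

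For the next two lemmas, fix a stage of length $S\ge S_0$ and condition on all earlier stages. Write $\|\cdot\|_{L^2}=(\mathbb E\|\cdot\|^2)^{1/2}$, $\mathbf g=f'(\mathbf w_t)$ and $\tau=\sqrt{3V/S}$. We use the inequalities
$$
\frac1R\le\frac B{N-B}=\frac\lambda{1+\lambda},\qquad m>\frac N{2B}-1=\frac1{2\lambda}. \tag{8}
$$

**Lemma 5.** *The vector $\mathbf v$ of step 5 satisfies $\|\mathbf v-\mathbf Q^{\mathsf T}\mathbf g\|_{L^2}\le\Lambda\delta+6\sqrt\lambda\,\tau$.*

*Proof.* For $n\in\mathcal R$, let $\boldsymbol\zeta_n=\mathbf g_n-f_n'(\mathbf w_t)$ and write $\mathbf r_n=\mathbf Q^{\mathsf T}\mathbf g_n+\mathbf z_n$. The vectors $\boldsymbol\zeta_n,\mathbf z_n$, $n\in\mathcal R$, are independent and centered, with
$$
\mathbb E\|\boldsymbol\zeta_n\|^2\le\frac{\kappa^2}S,\qquad\mathbb E\|\mathbf z_n\|^2=\frac{d\sigma^2}{S\rho^2h_{\min}^2}\le\frac{2\nu K^2}S .
$$
The variables $Z_n=\|\boldsymbol\zeta_n\|+\|\mathbf z_n\|$ are therefore independent, and $\|Z_n\|_{L^2}\le(\kappa+\sqrt{2\nu}K)/\sqrt S\le\tau$.

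Put $\boldsymbol\theta=\mathbf Q^{\mathsf T}\mathbf g$ and $\mathbf q_n=\mathbf r_n-\boldsymbol\theta$. By item (iii) and (1),
$$
\|\mathbf q_n\|\le\delta+Z_n,\qquad\Big\|\frac1R\sum_{n\in\mathcal R}\mathbf q_n\Big\|\le\Big\|\frac1R\sum_{n\in\mathcal R}\boldsymbol\zeta_n\Big\|+\Big\|\frac1R\sum_{n\in\mathcal R}\mathbf z_n\Big\|. \tag{9}
$$
These bounds hold for every $\mathbf Q$ with orthonormal columns. The dependence of $\mathbf Q$ on the gradients and on the attack therefore plays no role. The last expression in (9) has $L^2$ norm at most $\tau/\sqrt R$.

Suppose $\lambda\le3$. Step 5 uses the parameter of Lemma 4 with $\Delta=\delta+a$, where $a=\tau/\sqrt\lambda$. By (9), $\omega_n\le(Z_n-a)_+$. The variables $(Z_n-a)_+$ are independent with variance at most $\tau^2$. Their means are at most $\tau^2/(4a)$, because $(z-a)_+\le z^2/(4a)$. With (8), this gives
$$
\|X\|_{L^2}\le\frac{\tau^2}{4a}+\frac{2\tau}{\sqrt R}\le\sqrt\lambda\,\tau\Big(\frac14+\frac2{\sqrt{1+\lambda}}\Big).
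$$
For $\lambda\le3$, the factor $\max(2,1+\lambda)$ is at most $4$ and at most $2\sqrt{1+\lambda}$. Lemma 4 yields
$$\|\mathbf v-\boldsymbol\theta\|_{L^2}\le\lambda\delta+\lambda a+5\sqrt\lambda\,\tau=\lambda\delta+6\sqrt\lambda\,\tau.$$

Suppose $\lambda>3$. Let $k=\lfloor N/2\rfloor+1\le R$, and let $Z_{(k)}$ be the $k$-th smallest of the $Z_n$. By (9), some $k$ regular reports lie within $r=\delta+Z_{(k)}$ of $\boldsymbol\theta$. The ball selected by the majority ball rule thus has radius at most $2r$. It contains one of these $k$ reports, since two majorities intersect. Hence $\|\mathbf v-\boldsymbol\theta\|\le3r$.

At least $R-k+1\ge R-N/2$ of the $Z_n$ are at least $Z_{(k)}$, so
$$
\mathbb EZ_{(k)}^2\le\frac{R\tau^2}{R-N/2}\le2(1+\lambda)\tau^2\le\frac83\lambda\tau^2 .
$$
Therefore $\|\mathbf v-\boldsymbol\theta\|_{L^2}\le3\delta+5\sqrt\lambda\,\tau$. ∎

**Lemma 6.** *The matrix $\mathbf Q$ of step 3 satisfies $\mathbb E\|\mathbf g-\mathbf Q\mathbf Q^{\mathsf T}\mathbf g\|^2\le17\lambda V/S$.*

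*Proof.* Let $\mathcal C=\{j:\mathcal G_j\subseteq\mathcal R\}$. This set is independent of the regular gradients and of the channel noise. Its size is binomial with $S$ trials and success probability $q\ge1-mB/N\ge\frac12$. Hence
$$
\Pr(\mathcal C=\emptyset)\le2^{-S},\qquad\mathbb E\frac{\mathbf 1\{\mathcal C\ne\emptyset\}}{|\mathcal C|}\le\mathbb E\frac2{|\mathcal C|+1}\le\frac2{(S+1)q}\le\frac4S .
$$
Let $\bar{\mathbf g}=\frac1R\sum_{n\in\mathcal R}\mathbf g_n$ and $\Sigma=\frac1R\sum_{n\in\mathcal R}\|\mathbf g_n-\bar{\mathbf g}\|^2$. Then $\mathbb E\|\bar{\mathbf g}-\mathbf g\|^2\le\kappa^2/(RS)$ and $\mathbb E\Sigma\le\delta^2+\kappa^2$.

Condition on $\mathcal C$ and on the regular gradients. The groups $\mathcal G_j$, $j\in\mathcal C$, are independent uniform $m$-subsets of $\mathcal R$, and no attacker affects their slots. The corresponding $\mathbf u_j$ are thus independent with mean $\bar{\mathbf g}$. Sampling without replacement does not increase variance, so each has total variance at most $\Sigma/m+2\nu K^2/m^2$.

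If $\mathcal C\neq\emptyset$, the average $\bar{\mathbf u}$ of these vectors lies in the range of $\mathbf Q$, although the CS does not know $\mathcal C$. Hence $\|\mathbf g-\mathbf Q\mathbf Q^{\mathsf T}\mathbf g\|\le\|\mathbf g-\bar{\mathbf u}\|$. If $\mathcal C=\emptyset$, the left side is at most $\|\mathbf g\|\le K$. Altogether,
$$
\mathbb E\|\mathbf g-\mathbf Q\mathbf Q^{\mathsf T}\mathbf g\|^2\le\frac{\kappa^2}{RS}+\frac4{Sm}\big(\delta^2+\kappa^2+2\nu K^2\big)+2^{-S}K^2 .
$$
By (8), the first two terms sum to at most $16\lambda V/S$. Since $S\ge S_0$, we have $2^{-S/2}K^2\le\lambda V$ and $2^{-S/2}\le1/S$. The last term is therefore at most $\lambda V/S$. ∎

We can now prove the theorem. Since $6\sqrt3+\sqrt{17}<15$, Lemmas 5 and 6 give
$$
\|\mathbf Q\mathbf v-f'(\mathbf w_t)\|_{L^2}\le\Lambda\delta+15\sqrt{\lambda V/S_t}.
$$
This holds conditionally on the earlier stages, and hence unconditionally.

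Let $\gamma=\eta\mu\in(0,1]$. By items (i) and (ii), the function $\frac12\|\mathbf w\|^2-\eta f(\mathbf w)$ is convex and $(1-\gamma)$-smooth. Its gradient $\mathbf w\mapsto\mathbf w-\eta f'(\mathbf w)$ is therefore $(1-\gamma)$-Lipschitz, and it fixes $\mathbf w^*$. The projection $\Pi_{\mathcal W}$ is nonexpansive and also fixes $\mathbf w^*$. Minkowski's inequality gives
$$e_{t+1}\le(1-\gamma)e_t+\eta\Lambda\delta+15\eta\sqrt{\lambda V/S_t},$$
and so
$$
e_t\le(1-\gamma)^te_0+\frac{\Lambda\delta}\mu+15\eta\sqrt{\lambda V}\sum_{j=0}^{t-1}\frac{(1-\gamma)^{t-1-j}}{\sqrt{S_j}}. \tag{10}
$$
For $S_j=S_0$, the sum is at most $1/(\gamma\sqrt{S_0})$, which proves (a).

For (b), put $r=1-\gamma/2$. Then $S_0r^{-2j}\le S_j\le\frac54S_0r^{-2j}$, because $S_0\ge4$. The sum in (10) is at most
$$
\frac1{\sqrt{S_0}}\cdot\frac{r^t}{r-(1-\gamma)}=\frac{2r^t}{\gamma\sqrt{S_0}}.
$$
Since $r^{-2}\ge1+\gamma$, we have $T\le\frac{5S_0}{4\gamma}r^{-2t}$. Hence $(1-\gamma)^t\le r^{2t}\le\frac{5S_0}{4\gamma T}$. Substituting into (10) and using $30\sqrt{5/4}<34$ proves (b). ∎

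### B. Proof of Theorem 2

We use the following form of the van Trees inequality.

**Lemma 7** ([23]). *Let $\boldsymbol\theta\in[-\frac12,\frac12]^p$ have independent coordinates with density $2\cos^2(\pi x)$. Given $\boldsymbol\theta$, let $U$ have a positive density $\varphi_{\boldsymbol\theta}$ that is continuously differentiable in $\boldsymbol\theta$. Suppose that, for every $\boldsymbol\theta$, the score $\nabla_{\boldsymbol\theta}\ln\varphi_{\boldsymbol\theta}(U)$ has mean zero and mean squared norm at most $F$. Then every estimator $\hat{\boldsymbol\theta}(U)$ satisfies*
$$\frac1p\,\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\ge\frac1{F/p+4\pi^2}.$$

All our instances have $f_n(\mathbf w,\boldsymbol\xi)=\frac\mu2\|\mathbf w\|^2-\langle\boldsymbol\xi,\mathbf w\rangle$. Let $\mathbf a_n$ be the mean of $\mathcal D_n$, and let $\bar{\mathbf a}$ be the average of the $\mathbf a_n$ over $\mathcal R$. Then $\mathbf w^*=\bar{\mathbf a}/\mu$. Assumption 1 holds with the $\mathcal W$ and $K$ of Section IV provided that, for $n\in\mathcal R$,
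$$\|\mathbf a_n-\bar{\mathbf a}\|\le\delta,\qquad\mathbb E\|\boldsymbol\xi-\mathbf a_n\|^2\le\kappa^2,\qquad\|\bar{\mathbf a}\|\le\delta+\kappa.$$
Fix a unit vector $\mathbf e\in\mathbb R^p$.

*Proof of (3).* Split the clients into sets $I_+,I_-,I_0$ of sizes $B,B,N-2B$. Put $\beta=\frac B{N-B}$ and $c=\delta/\max(\beta,1-\beta)$. Give the clients in $I_\pm$ the constant sample $\pm c\mathbf e$, and those in $I_0$ the sample $\mathbf 0$.

Let all clients follow the protocol, and consider the two instances $\mathcal R=I_0\cup I_\pm$. Both are admissible, with $\bar{\mathbf a}=\pm\beta c\,\mathbf e=\pm\min(\lambda,1)\delta\,\mathbf e$. The output has the same law in both. The average of the two mean squared errors is therefore at least $\min(\lambda,1)^2\delta^2/\mu^2$.

*Proof of (4).* Let $\gamma=B/(4NT)$. In instance $\pm$, every regular sample equals $\pm\kappa\gamma^{-1/2}\mathbf e$ with probability $\gamma$, and $\mathbf 0$ otherwise. These instances are admissible, with $\mathbf w^*=\pm\kappa\sqrt\gamma\,\mathbf e/\mu$.

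The law of a regular client's $T$ samples is $(1-q)H_0+qH_\pm$. Here $q=1-(1-\gamma)^T\le B/(4N)$, $H_0$ is the point mass at the zero sequence, and $H_\pm$ is the law given that the sequence is nonzero. Make each client Byzantine independently with probability $q/(1+q)$, and let the Byzantine clients follow the protocol on samples drawn from $H_\mp$. In both instances, the clients' sequences are then independent with the same law
$$\frac{(1-q)H_0+qH_++qH_-}{1+q}.$$
Hence, for one of the two signs, $\|\hat{\mathbf w}-\mathbf w^*\|\ge\kappa\sqrt\gamma/\mu$ with probability at least $\frac12$. By Markov's inequality, $\Pr(|\mathcal B|>B)\le\frac14$. So for some fixed $\mathcal B$ with $|\mathcal B|\le B$, this error has probability at least $\frac14$. Thus $\mu^2\mathcal E\ge\gamma\kappa^2/4$, which is (4).

*Proof of (5).* We may assume $\delta>0$. Draw $\boldsymbol\theta$ as in Lemma 7. Given $\boldsymbol\theta$, draw independent signs $b_{n,i}\in\{\pm1\}$ with mean $\theta_i$, for $n\le N$ and $i\le p$. Give client $n$ the constant sample $\mathbf a_n=\frac\delta{2\sqrt p}\mathbf b_n$. Since $\|\mathbf a_n\|=\delta/2$, every realization is admissible.

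Let $\hat{\boldsymbol\theta}$ be the projection of $2\mu\sqrt p\,\hat{\mathbf w}/\delta$ onto $[-\frac12,\frac12]^p$, and let $Y=\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2/p\in[0,1]$.

*Step 1: an auxiliary experiment.* Call a channel use *large* if more than $m_0$ clients are scheduled in it. In the auxiliary experiment, all $N$ clients run their encoders, except that a client falls silent once its total energy would exceed $E_0=N^2TP$. Large uses output noise only. In any other use with scheduled set $\mathcal G\ne\emptyset$, we record separately the values
$$h_{\min}x_n+z_n,\qquad z_n\sim\mathcal N(0,\sigma^2/|\mathcal G|),\quad n\in\mathcal G,$$
with independent noises, and the CS receives their sum.

Condition on the internal randomness of the CS and the encoders, and on the noise in large and empty uses. All of this is independent of $\boldsymbol\theta$ and $\mathbf b=(\mathbf b_1,\dots,\mathbf b_N)$. List the recorded values in order as $U=(U_1,\dots,U_J)$, padded with independent standard Gaussians to length $J=\lfloor2pTm_0\rfloor$. Then $\hat{\boldsymbol\theta}$ is a function of $U$.

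The sender of a recorded value $U_j$ and its noise variance are determined by $U_1,\dots,U_{j-1}$. Its signal depends only on these earlier values and on the sender's vector $\mathbf b_n$. The squared signal is at most $h_{\min}^2E_0$, and the noise variance is at least $\sigma^2/N$. For each fixed $\boldsymbol\theta$, the chain rule and the Gaussian capacity formula therefore give
$$
I(\mathbf b;U)\le J\Gamma/2. \tag{11}
$$

*Step 2: Fisher information.* This step follows the method of [22]. The density of $U$ is a finite mixture of positive densities with weights polynomial in $\boldsymbol\theta$, so Lemma 7 applies. Fix $\boldsymbol\theta$. The score of $U$ is $\sum_n\mathbb E[\mathbf s_n\mid U]$, where $s_{n,i}=(b_{n,i}-\theta_i)/(1-\theta_i^2)$.

The likelihood of $U_1,\dots,U_j$ is a product of factors that each involve at most one $\mathbf b_n$. Thus the $\mathbf b_n$ remain independent given $U_1,\dots,U_j$, and observing $U_j$ changes only the conditional law of its sender's vector. The martingales $j\mapsto\mathbb E[\mathbf s_n\mid U_1,\dots,U_j]$ start at zero, and no two of them move at the same step. They are therefore orthogonal, and
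$$
\begin{aligned}
\mathbb E\Big\|\sum_n\mathbb E[\mathbf s_n\mid U]\Big\|^2&\le\frac{16}9\sum_{n,i}\mathbb E\big(\mathbb E[b_{n,i}\mid U]-\theta_i\big)^2\\
&\le\frac{32}9\sum_{n,i}I(b_{n,i};U)\le\frac{32}9I(\mathbf b;U)\le4pTm_0\Gamma .
\end{aligned}
$$
The four inequalities use, in order, orthogonality and $|\theta_i|\le\frac12$, Pinsker's inequality, the independence of the $b_{n,i}$, and (11). Applying Lemma 7 and removing the conditioning,
$$
\mathbb E_{\rm aux}Y\ge\frac1{4Tm_0\Gamma+40}. \tag{12}
$$

*Step 3: the attack.* In the real experiment, let $\mathcal B$ be a uniformly random $B$-subset, independent of everything else. Its members run the truncated encoders of Step 1, except that in large uses they jointly send the negative of the sum of the regular signals.

Couple the two experiments through the same data, internal randomness and total noise in each use. By induction over the channel uses, the CS sees the same outputs in both unless one of the following events occurs.

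- Some large set scheduled in the auxiliary experiment misses $\mathcal B$. That experiment is independent of $\mathcal B$, so this has probability at most $2pT(1-B/N)^{m_0}\le1/N$.
- Some regular client spends more than $E_0$ in the real experiment. By Markov's inequality, this has probability at most $N\cdot TP/E_0=1/N$.

Hence $\mathbb E_{\rm real}Y\ge\mathbb E_{\rm aux}Y-2/N$.

Finally, let $\bar{\mathbf b}$ be the average of the $\mathbf b_n$ over $\mathcal R$. Then $\bar{\mathbf b}=2\mu\sqrt p\,\mathbf w^*/\delta$ and $\mathbb E\|\bar{\mathbf b}-\boldsymbol\theta\|^2\le p/(N-B)\le2p/N$. Since projection is nonexpansive,
$$
\mathbb E_{\rm real}Y\le\frac{8\mu^2}{\delta^2}\,\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2+\frac2p\,\mathbb E\|\bar{\mathbf b}-\boldsymbol\theta\|^2\le\frac{8\mu^2\mathcal E}{\delta^2}+\frac4N .
$$
Together with (12), this proves (5). An orthogonal protocol has no large uses when $m_0$ is replaced by $1$, so the same argument proves the last claim. ∎
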